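\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\uE}{\underline{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\dist}{\operatorname{dist}}

\title{Near-Optimal Online Regret for Lumpable\\ Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic Markov decision processes whose $S$ states form $r$ unknown blocks. Each of the $K$ actions has the same mean reward and the same block transition probabilities throughout a block. We show that, up to logarithmic factors and a polynomial in the horizon, the minimax regret over a sufficiently large number $T$ of episodes is
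\[
\sqrt{\bigl(rS+K\min\{S,rC\}\bigr)T},
\]
where $C\in[1,S]$ is the state coverability. The rate $\sqrt{r(S+K)T}$ of context-lumpable bandits therefore persists under bounded coverability, while unrestricted coverability forces the tabular rate $\sqrt{SKT}$ even with two blocks. This answers a question of \citet{lu2026}.

Our algorithm runs in polynomial time, does not know $C$, assumes no separation or reachability, and tolerates approximate lumpability. It approximates the gaps of all state-action pairs by comparing states on a few anchor actions. A girth argument shows that $\widetilde O(r)$ anchors suffice.
\end{abstract}

\section{Introduction}

In reinforcement learning, many states often behave alike. A Markov decision process (MDP) is \emph{lumpable} if its states can be grouped so that the mean reward and the law of the next group depend only on the current group and action. This relation, also called bisimulation, is the classical notion of lossless state abstraction \citep{givan2003,li2006}. A known partition into $r$ blocks replaces the $S$ states by $r$. It is much less clear whether an unknown partition allows any improvement on the tabular regret $\sqrt{SKT}$ for $K$ actions and $T$ episodes.

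For episodes of length one, the model is the context-lumpable bandit of \citet{lee2023}. Its minimax regret is $\widetilde\Theta(\sqrt{r(S+K)T})$, as shown by \citet{lu2026}, who proposed the extension to general lumpable MDPs as future work. Two difficulties arise. First, the learner has to steer to the states at which it wants to experiment, using actions whose regret it does not know. Second, estimated values are not constant on blocks, so their Bellman backups are not lumpable, and sharing them across states can multiply the error at every step. We overcome both difficulties and determine the optimal dependence on every parameter except the horizon.

\subsection{Our Results}

Let $H$ be the horizon, and let the total reward of an episode lie in $[0,1]$. Write $d_h^\pi(s)$ for the probability that policy $\pi$ visits $s$ at step $h$, and define
\begin{equation}\label{eq:CD}
C=\max_{h\in[H]}\sum_{s=1}^S\max_\pi d_h^\pi(s),\qquad D=rS+K\min\{S,rC\}.
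\end{equation}
The quantity $C$ is the state version of the coverability coefficient of \citet{xie2023}. For every MDP that is lumpable up to an error $\zeta\ge0$, our algorithm achieves
\[
\Reg_T=\widetilde O\!\left(\sqrt{H^5DT}+H^2\zeta T+H^5S^2K\right)
\]
(Theorem~\ref{thm:general}). Conversely, every algorithm has regret $\Omega(\sqrt{DT})$ on some exactly lumpable MDP with coverability at most $C$, provided that $H\ge1+\lceil\log_KC\rceil$ and $T\ge D$ (Theorem~\ref{thm:lower}). For $\zeta=0$ and $T\ge H^5S^4K^2/D$, these bounds agree up to a factor $\widetilde O(H^{5/2})$. Apart from that factor, an unknown partition thus improves the worst-case rate exactly when $r\ll K$ and $rC\ll S$.

The additive term $S^2K$, familiar from tabular analyses \citep{azar2017}, pays for a rough model of the transitions. It is absent when transitions are approximately uniform (Theorem~\ref{thm:uniform}), so that learning is then possible with far fewer than $SK$ episodes. It is also absent for $H=1$, where we recover the rate of \citet{lu2026} for bounded rewards.

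The proof has three ingredients. The first is that restricting all states to a common action set preserves lumpability. Going backward through the steps, we select at most $r+1$ candidate actions per step. The values of the restricted MDP are constant on blocks, and we enclose them in confidence intervals computed separately at each state. Data are shared across states to choose candidates and to estimate gaps, but never inside a value backup. As a result, errors add up over the steps instead of multiplying.

The second ingredient is a method for learning all the gaps. A near-optimal action for each block is enough in a bandit. In an MDP, the only route to an undiscovered action may use other actions, so the learner must know which of the $SK$ pairs are cheap. We transfer a measurement from $s'$ to $s$ when the two states agree on a set of anchor actions. If two agreeing states differ sharply on some action, that action becomes an anchor. Each such event joins two blocks by an edge. We show that the resulting graph has no short cycle, and hence has fewer than $2r$ edges.

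The third ingredient decides where to experiment. State $s$ tries random actions in a number proportional to $r+K\min\{1,r\max_\pi d_h^\pi(s)\}$. Every block that some policy visits often then tries every action, and the numbers sum to at most $D$. A mixture of near-optimal policies, computed from the estimated gaps, supplies the visits.

\subsection{Related Work}

\paragraph{Context-lumpable bandits.}
\citet{maillard2014} introduced bandits with latent groups of contexts. \citet{lee2023} obtained the optimal sample complexity and regret $\widetilde O(\sqrt{r^3(S+K)T})$, and \citet{lu2026} removed the extra factor $r$. Our random assignments at several accuracy levels and our candidate selection adapt their procedures.

\paragraph{State aggregation and block MDPs.}
\citet{dong2019} bounded regret for a given aggregation, and \citet{maillard2011} selected among finitely many given representations. \citet{ortner2013} aggregated states online, with regret no better than the tabular bound. Block MDPs require in addition that the state within the next block be drawn from a fixed emission law. Without a class of candidate decoders, they were studied by \citet{aziz2016}, \citet{jedra2023} and \citet{vuren2025}, who recover the partition under reachability and identifiability conditions. The last paper also allows known rewards that vary within a block. In our model, the law within the next block may depend arbitrarily on the state and action, and the partition need not be identifiable.

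\paragraph{Coverability and exploration.}
The regret bound of \citet{xie2023} requires Bellman completeness and multiplies the state-action coverability $CK$ by the logarithm of the size of a function class. For unknown partitions that logarithm is at least of order $S$, so the product $SK$ remains. Our exploration mixture uses weighted inverse-occupancy rewards, as in \citet{amortila2024}. We also borrow multiplicative transition estimates on frequently observed triples \citep{qiao2022,zhang2022}, upper and lower value recursions \citep{dann2019}, and the girth argument for greedy spanners \citep{althofer1993}.

\section{Notation and problem formulation}\label{sec:setting}

Let $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$; $\log$ is the natural logarithm. An episode starts from $s_1\sim\nu$. At step $h\in[H]$, the learner observes $s_h\in[S]$ and plays $a_h\in[K]$. The reward $y_h$ and the next state are drawn from a fixed law given $(h,s_h,a_h)$, with mean reward $R_h(s_h,a_h)$ and transition kernel $P_h$. Rewards are nonnegative and sum to at most one along every trajectory, from any state and step. We write $P_hV(s,a)=\sum_{s'}P_h(s'\mid s,a)V(s')$.

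Let $1\le r\le\min\{S,K\}$ and $\zeta\ge0$. The MDP is \emph{$(r,\zeta)$-lumpable} if there are maps $g_h:[S]\to[r]$, with blocks $\mathcal B_h(b)=g_h^{-1}(b)$, such that
\begin{equation}\label{eq:lump}
|R_h(s,a)-R_h(s',a)|+\frac12\sum_{b=1}^r\bigl|P_h(\mathcal B_{h+1}(b)\mid s,a)-P_h(\mathcal B_{h+1}(b)\mid s',a)\bigr|\le\zeta
\end{equation}
for all $h,a$ and all $s,s'$ with $g_h(s)=g_h(s')$. The sum is omitted for $h=H$. Exact lumpability is the case $\zeta=0$. The learner is given $S,K,H,r,\zeta,T$ and nothing else.

Policies may be randomized and history-dependent. Let $V_h^\star,Q_h^\star$ be the optimal value functions and $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$ the gaps. For a table $f=(f_h)_{h\in[H]}$, write $f(\pi)=\sum_h\E_\pi f_h(s_h,a_h)$. Telescoping shows that $\Delta(\pi)$ is the suboptimality of $\pi$. If $\pi^t$ is the policy used in episode $t$, the expected regret is
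\[
\Reg_T=\E\sum_{t=1}^T\Delta(\pi^t).
\]
We use $\widetilde O(\cdot)$ to suppress constants and powers of $\log(4SKHT)$. Restarting on intervals of doubling length removes the need to know $T$.

The coverability in \eqref{eq:CD} equals one when actions do not affect transitions. It is at most $\kappa$ when all initial and transition probabilities are at most $\kappa/S$, and at most $r$ in a block MDP with $r$ latent states. It equals $S$ when, at some step, every state can be reached with certainty.

\section{Regret under Approximately Uniform Transitions}\label{sec:uniform}

We first treat MDPs that satisfy
\begin{equation}\label{eq:uniform}
\nu(s'),\ P_h(s'\mid s,a)\in\bigl[1/(8S),\,8/S\bigr]\qquad\text{for all }h,s,a,s'.
\end{equation}
This assumption is used only in the subroutine Cover, which Section~\ref{sec:general} replaces.

\subsection{Online Algorithm}

Algorithm~\ref{alg:main} runs in phases with accuracies $\eps=1,\frac12,\frac14,\ldots$. It maintains a \emph{cost table} $c_h(s,a)\in[0,1]$ with $\min_ac_h(s,a)=0$. Let $\pi_c$ always play an action of cost zero. Each phase turns an $\eps$-calibrated table into an $\eps/2$-calibrated one, where $c$ is \emph{$\eps$-calibrated} if
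\begin{equation}\label{eq:calibrated}
c(\pi)\le2\bigl(\eps+\Delta(\pi)\bigr),\qquad \Delta(\pi)\le8\beta\bigl(\eps+c(\pi)\bigr)\qquad\text{for every policy }\pi.
\end{equation}

\paragraph{Parameter settings.} Let $\beta=10\log(4SKHT)$, and let $\eta$ be the largest power of two not exceeding $2^{-13}(H\beta)^{-2}$. In the phase with accuracy $\eps$, put $\lambda_0=\eta\eps$. The \emph{levels} are $\Lambda=\{\lambda_0,2\lambda_0,4\lambda_0,\ldots,1/2\}$.

\medskip\noindent\textbf{Step 1.} For each $h$, Cover returns a policy $\rho_h$, weights $\omega_h(s)\ge0$, and accuracies $\delta_h(s)\in[\lambda_0,1]$. We set
\begin{equation}\label{eq:budget}
k_h(s)=r+K\min\{1,r\omega_h(s)\},\qquad D_h=\sum_sk_h(s),\qquad N_h=\bigl\lceil72\beta^3D_h/\lambda_0^2\bigr\rceil.
\end{equation}
Steps 2--4 are then performed for $h=H,\ldots,1$.

\medskip\noindent\textbf{Step 2.} For every level $\lambda\ge\delta_h(s)$, state $s$ draws $\lceil\beta k_h(s)\lambda/\lambda_0\rceil$ independent uniform actions. Each draw $a$ adds an entry $(a,\lambda)$ to the list $L(s)$. Collect returns an interval $[q^-,q^+]$ for the value of each entry. We call the entry with its interval a \emph{record} of $(s,a)$ at level $\lambda$.

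\medskip\noindent\textbf{Step 3.} We grow a candidate set $W_h$. Each candidate is passed to Test, which gives an interval $[q^-(s,a),q^+(s,a)]$ at every state. Throughout, $V_h^\pm(s)=\max_{a\in W_h}q^\pm(s,a)$. A record of $(s,a)$ is \emph{promising} if its lower endpoint exceeds $V_h^+(s)$. We repeatedly add the action of the promising record with the largest lower endpoint.

\medskip\noindent\textbf{Step 4.} An interval $[q^-,q^+]$ at state $s$ defines the \emph{gap interval}
\[
\bigl[(V_h^-(s)-q^+)_+,\ (V_h^+(s)-q^-)_+\bigr].
\]
Fix a threshold $\tau\in\Lambda$. A record, of any level, is \emph{low} if its gap interval lies in $[0,2\tau]$ and \emph{high} if it lies in $[\beta\tau,\infty)$. We grow a set $J_\tau$ of anchors, each of which is passed to Test. For $j\in J_\tau$, let $I_\tau(s,j)$ be the image of the resulting gap interval at $s$ under $x\mapsto\min\{x,\beta\tau\}$. Define
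\[
\dist_\tau(s,s')=\max_{j\in J_\tau}\operatorname{diam}\bigl(I_\tau(s,j)\cup I_\tau(s',j)\bigr),
\]
with value zero if $J_\tau$ is empty. A \emph{conflict on $a$} consists of a low record of $(s,a)$ and a high record of $(s',a)$ with $\dist_\tau(s,s')\le2\tau$. As long as there is a conflict, we add its action to $J_\tau$.

Afterwards, a pair $(s,a)$, sampled or not, is \emph{flagged at $\tau$} if there is a high record of some $(s',a)$ with $\dist_\tau(s,s')\le\tau$. The new table is
\begin{equation}\label{eq:newcost}
\tilde c_h(s,a)=\max\bigl(\{0\}\cup\{\tau\in\Lambda:(s,a)\text{ is flagged at }\tau\}\bigr),\qquad c_h'(s,a)=\tilde c_h(s,a)-\min_{j}\tilde c_h(s,j).
\end{equation}

\begin{algorithm}[!htbp]
\caption{Online Algorithm for Lumpable MDPs}\label{alg:main}
$c\leftarrow0$, $V_{H+1}^\pm\leftarrow0$\;
\For{$\eps=1,\frac12,\frac14,\ldots$}{
\textbf{Step 1. Exploration design}\;
$(\rho_h,\omega_h,\delta_h)_{h\in[H]}\leftarrow\operatorname{Cover}(c,\eps)$\;
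\lIf{$\lambda_0<\zeta$ or $\sum_hN_h>T$}{play $\pi_c$ in all remaining episodes}
\For{$h=H,\ldots,1$}{
\textbf{Step 2. Random action exploration}\;
Draw the lists $L$ and obtain the records from $\operatorname{Collect}(h,L,N_h)$\;
\textbf{Step 3. Candidate selection}\;
$W_h\leftarrow\{1\}$; $\operatorname{Test}(h,1)$\;
\While{a promising record exists, at most $r$ times}{
Let $a$ be the action of the promising record with the largest $q^-$\;
Add $a$ to $W_h$; $\operatorname{Test}(h,a)$\;
}
\textbf{Step 4. Gap estimation}\;
\For{$\tau\in\Lambda$}{
$J_\tau\leftarrow\varnothing$\;
\While{there is a conflict on some action $a$, at most $2r$ times}{
Add $a$ to $J_\tau$; $\operatorname{Test}(h,a)$\;
}
}
Compute $c_h'$ from \eqref{eq:newcost}\;
}
$c\leftarrow c'$\;
}
\end{algorithm}

\subsection{Subroutines}

\textbf{Cover.} An error at a state matters only if a near-optimal policy visits that state. For $f:[S]\to[0,\infty)$, we therefore use the monotone and sublinear functional
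\[
\|f\|_h=\sup_\pi\frac{\E_\pi f(s_h)}{\eps+\Delta(\pi)}.
\]
The output of Cover is \emph{valid} if, for every $h$,
\begin{enumerate}
\item[(C1)] $c(\rho_h)\le2\eps$;
\item[(C2)] $N_h\,d_h^{\rho_h}(s)\ge24\beta^2k_h(s)/(\lambda_0\delta_h(s))$ whenever $\delta_h(s)<1$;
\item[(C3)] $\|\delta_h\|_h\le13\eta$;
\item[(C4)] $\|f\|_h\le2\eps^{-1}\sum_s\omega_h(s)f(s)+6\eta$ for every $f:[S]\to[0,1]$.
\end{enumerate}
Under \eqref{eq:uniform}, Cover returns $\rho_h=\pi_c$, $\omega_h\equiv8/S$ and $\delta_h\equiv\lambda_0$. Since $1/(8S)\le d_h^\pi(s)\le8/S$ for every $\pi$, this output is valid, and $D_h\le8r(S+K)$.

\medskip\noindent\textbf{Collect.} In $\operatorname{Collect}(h,L,n)$, an entry $(a,\lambda)$ of $L(s)$ has radius and sample budget
\[
\sigma=\lambda+\eta c_h(s,a),\qquad m=\lceil2\beta/\sigma^2\rceil.
\]
Costly actions thus receive fewer samples. The call lasts $n$ episodes, each of which follows $\rho_h$ before step $h$ and $\pi_c$ after it. At step $h$, it takes one sample for the first unfinished entry of $L(s_h)$, or follows $\pi_c$ if there is none. For an entry with $m$ samples, let $\widehat q^{\,\pm}$ be their average of $y_h+V_{h+1}^\pm(s_{h+1})$. Its endpoints are
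\[
q^-=\widehat q^{\,-}-2\sigma,\qquad q^+=\widehat q^{\,+}+\sigma,
\]
clipped to $[0,1]$. An unfinished entry receives $[0,1]$.

\medskip\noindent\textbf{Test.} $\operatorname{Test}(h,a)$ runs Collect for $\lceil N_h/r\rceil$ episodes, with the single entry $(a,\delta_h(s))$ at every state with $\delta_h(s)<1$. The other states receive $[0,1]$.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:uniform}
On every $(r,\zeta)$-lumpable MDP satisfying \eqref{eq:uniform}, Algorithm~\ref{alg:main} has
\[
\Reg_T=\widetilde O\!\left(\sqrt{H^5r(S+K)T}+H^2\zeta T\right).
\]
\end{theorem}

\noindent\textbf{Proof sketch.} The intervals contain values that are constant on blocks (Lemma~\ref{lem:intervals}). Hence Step 3 needs at most $r$ additions, and Step 4 fewer than $2r$ per threshold (Lemmas~\ref{lem:candidates} and~\ref{lem:anchors}). If the block of $s$ has an accurate record of $a$, that record flags $(s,a)$ when the gap is large. When the gap is small, it would conflict with any record that flags $(s,a)$. This makes the new table calibrated (Lemma~\ref{lem:calibration}). A phase has $\widetilde O(H^5r(S+K)/\eps^2)$ episodes, with average regret $\widetilde O(\eps)$ (Lemma~\ref{lem:phase}). Appendix~\ref{app:main} gives the details.

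\section{General Transitions}\label{sec:general}

\subsection{Upper Bound}

Without \eqref{eq:uniform}, Cover has to learn how to reach each state. We regard $\nu$ as the transition $P_0$ from a single dummy pair at step $0$. For $0\le h<H$, let $n_h(s,a)$ and $n_h(s,a,s')$ count visits in all episodes played so far by Cover. A triple is \emph{known} if $n_h(s,a,s')\ge n_\star=40H^2\beta$. Define
\[
\underline P_h(s'\mid s,a)=\frac{n_h(s,a,s')}{(1+\frac1{3H})\,n_h(s,a)}\ \text{ on known triples},\qquad u_h(s,a)=\min\left\{1,\frac{2Sn_\star}{n_h(s,a)}\right\},
\]
with $\underline P_h=0$ on other triples and the convention $1/0=\infty$. In the model $\underline P$, missing probability ends the episode. We write $\uE_\pi$, $\underline d_h^\pi$ and $\underline c(\pi)$ for quantities in this model, and put $\underline u(\pi)=\sum_{h=0}^{H-1}\uE_\pi u_h(s_h,a_h)$. The \emph{guarded} policy $\tilde\pi$ follows $\pi$ until the first unknown triple occurs and follows $\pi_c$ afterwards. The maximizations in Algorithm~\ref{alg:cover} are over Markov policies and are solved by dynamic programming.

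\begin{algorithm}[!htbp]
\caption{$\operatorname{Cover}(c,\eps)$ for General Transitions}\label{alg:cover}
\While{$\max_\pi[\underline u(\pi)-\eta\underline c(\pi)]>\lambda_0$}{
Play the guarded version of a maximizer for one episode; update the counts\;
}
$\omega_h(s)\leftarrow\max_\pi\underline d_h^\pi(s)$ for all $h,s$; compute $k_h$ and $N_h$ from \eqref{eq:budget}\;
\lIf{$\sum_hN_h>T$}{return at once}
\For{$h=1,\ldots,H$}{
$\kappa(s)\leftarrow24\beta^2k_h(s)/\lambda_0$, $x_1(s)\leftarrow0$, $w_1(s)\leftarrow1$ for all $s$\;
\For{$i=1,\ldots,N_h$}{
$\pi_i\leftarrow\arg\max_\pi[\uE_\pi w_i(s_h)-\eta\underline c(\pi)]$\;
$x_{i+1}\leftarrow x_i+\underline d_h^{\pi_i}$, $w_{i+1}\leftarrow\min\{1,\kappa/x_{i+1}\}$\;
}
$\rho_h\leftarrow$ the uniform mixture of $\tilde\pi_1,\ldots,\tilde\pi_{N_h}$; $\delta_h\leftarrow\max\{\lambda_0,w_{N_h+1}\}$\;
}
\end{algorithm}

\begin{theorem}\label{thm:general}
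On every $(r,\zeta)$-lumpable MDP, Algorithm~\ref{alg:main} with Algorithm~\ref{alg:cover} runs in time polynomial in $S,K,H,T$ and has
\[
\Reg_T=\widetilde O\!\left(\sqrt{H^5\bigl(rS+K\min\{S,rC\}\bigr)T}+H^2\zeta T+H^4S\bigl(1+(H-1)SK\bigr)\right).
\]
\end{theorem}

An episode of the first loop is played only if the uncertainty it collects pays for its regret. The cost of this loop is therefore logarithmic in $T$. For $H=1$, the last term is $\widetilde O(S)$ and can be dropped, because $\Reg_T\le T$ and $\min\{S,T\}\le\sqrt{ST}$. See Appendix~\ref{app:upper} for the proof.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $2\le r\le\min\{S,K\}$, $C\in[S]$, $H\ge1+\lceil\log_KC\rceil$, and $T\ge D=rS+K\min\{S,rC\}$. Every algorithm has $\Reg_T\ge\sqrt{DT}/56$ on some $(r,0)$-lumpable MDP with coverability at most $C$. For $C=1$, the MDP can be chosen to satisfy \eqref{eq:uniform}.
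\end{theorem}

The tree instances used for tabular lower bounds \citep{domingues2021} are lumpable: at each depth, all nodes off the path to the rewarding leaf behave alike. We start each episode in one of $r-1$ such trees, chosen at random. Appendix~\ref{app:lower} contains the proof.

\section{Conclusions and Future Directions}

Coverability determines how much an unknown lumpable structure reduces worst-case regret. Up to horizon factors, logarithms and an additive term, the minimax rate is $\sqrt{(rS+K\min\{S,rC\})T}$, and it is attained in polynomial time without recovering the partition.

We have not determined the optimal power of $H$, or the optimal additive term for general transitions. It is also open whether the same rate holds when only $Q^\star$ is constant on blocks, since our proof needs this property for the action-restricted MDPs as well.

\section*{AI Disclosure}
This paper, including its proofs, was produced by Claude, an AI system made by Anthropic.

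\appendix
\section{Analysis of the Online Algorithm}\label{app:main}

The lemmas in this appendix do not use \eqref{eq:uniform}. They concern a phase that proceeds past Step 1 with an $\eps$-calibrated table and a valid output of Cover. Probabilities are conditional on the history at that point. A phase cut off by episode $T$ is analyzed as if it were completed, which can only increase regret.

In such a phase, $\zeta\le\lambda_0$ and $\lambda_0^{-2}\le\sum_hN_h\le T$, so $|\Lambda|\le\beta$. Also $\beta>13$, and Test is called at most $1+r+2r\beta\le3r\beta$ times for each $h$. Put
\[
\theta=45H\eta\le\frac1{8H\beta}.
\]

\subsection{Lemmas}

With the final candidate sets of the phase and $V_{H+1}=0$, define
\[
Q_h(s,a)=\min_{s'\in\mathcal B_h(g_h(s))}(R_h+P_hV_{h+1})(s',a),\qquad V_h(s)=\max_{a\in W_h}Q_h(s,a).
\]
These functions are constant on blocks, and $0\le Q_h\le Q_h^\star\le1$ by induction. For $\zeta=0$ they are the values of the MDP restricted to the candidates. In general, \eqref{eq:lump} gives
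\begin{equation}\label{eq:backup}
0\le R_h+P_hV_{h+1}-Q_h\le\zeta\le\lambda_0.
\end{equation}
Let $\Gamma_h=V_h^\star-V_h\ge0$ and $F_h(s,a)=(V_h(s)-Q_h(s,a))_+$. The same recursion with all actions allowed gives a block-constant function between $V_h^\star-H\zeta$ and $V_h^\star$. Consequently,
\begin{equation}\label{eq:spread}
\theta\,|\Gamma_h(s)-\Gamma_h(s')|\le\theta H\zeta\le\lambda_0\qquad\text{if }g_h(s)=g_h(s').
\end{equation}

The next quantities are determined before Step 2. Let $Z_{H+1}=0$ and
\begin{equation}\label{eq:Z}
Z_h(s)=\max_{a\in[K]}\bigl[3\delta_h(s)+3\eta c_h(s,a)-\theta\Delta_h(s,a)+P_hZ_{h+1}(s,a)\bigr].
\end{equation}
For a block $b$ and a level $\lambda$, let $X_h(b,\lambda)=\{s\in\mathcal B_h(b):Z_h(s)\le\lambda\}$. Call this set \emph{heavy} if
\[
\sum_{s\in X_h(b,\lambda)}\omega_h(s)\ge\frac{\lambda_0}{r\lambda}.
\]
Let $\ell_h(s)$ be the smallest level $\lambda$ for which $X_h(g_h(s),\lambda)$ is heavy and contains $s$, or $1$ if there is no such level. Finally, combine this with $\Gamma_h$ by setting
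\[
\chi_h(s)=5\ell_h(s)+2\theta\Gamma_h(s).
\]

\begin{lemma}\label{lem:resolution}
For every $h$, we have $Z_h\ge3\delta_h$, $\|Z_h\|_h\le\theta$, and $\|\ell_h\|_h\le12H\beta\eta$.
\end{lemma}

Let $\Omega$ be the event that the following statements hold for every $h$.
\begin{enumerate}
\item[(i)] Every call of Collect finishes all its entries.
\item[(ii)] Every finished entry satisfies $|\widehat q^{\,\pm}-(R_h+P_hV_{h+1}^\pm)(s,a)|\le\sigma$.
\item[(iii)] For every heavy $X_h(b,\lambda)$, each action is drawn at level $\lambda$ by some state of that set.
\end{enumerate}

\begin{lemma}\label{lem:event}
$\Pr(\Omega)\ge1-6KTe^{-\beta}$.
\end{lemma}

\begin{lemma}\label{lem:intervals}
On $\Omega$, the interval of an entry $(a,\lambda)$ at state $s$ and step $h$ contains $Q_h(s,a)$, and
\[
|q^\pm-Q_h(s,a)|\le Z_h(s)+3\bigl(\lambda-\delta_h(s)\bigr)+\theta\bigl(V_h^\star(s)-Q_h(s,a)\bigr).
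\]
This holds for every interval returned by Test, with $\lambda=\delta_h(s)$. Moreover, $V_h^-\le V_h\le V_h^+$ and $|V_h^\pm-V_h|\le Z_h+\theta\Gamma_h$.
\end{lemma}

\begin{lemma}\label{lem:candidates}
On $\Omega$, Step 3 ends with no promising record. For all $h,s,a$ and $\pi$,
\[
Q_h(s,a)\le V_h(s)+\chi_h(s),\qquad \chi(\pi)\le\frac{\eps+\Delta(\pi)}{64\beta}.
\]
\end{lemma}

\begin{lemma}\label{lem:anchors}
On $\Omega$, each loop of Step 4 ends with no conflict, after fewer than $2r$ additions.
\end{lemma}

\begin{lemma}\label{lem:calibration}
On $\Omega$, the table $c'$ is $\eps/2$-calibrated.
\end{lemma}

\begin{lemma}\label{lem:phase}
The expected regret of Steps 2--4 in the phase is at most $176\beta^2\eps\sum_hN_h$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:sum}

We use only that the outputs of Cover are valid and satisfy $D_h\le\bar D$ for a fixed $\bar D$. Let $G=73\beta^3H\bar D/\eta^2=\widetilde O(H^5\bar D)$, so that $\sum_hN_h\le G/\eps^2$ in every phase.

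Since $N_h\ge\eps^{-2}$, there are at most $\beta$ phases. The zero table is $1$-calibrated. By Lemmas~\ref{lem:event} and~\ref{lem:calibration}, the probability that some phase starts with an uncalibrated table is at most $6\beta KTe^{-\beta}\le1/T$. The episodes from that time on contribute at most one to the expected regret.

By Lemma~\ref{lem:phase}, each earlier phase that proceeds past Step 1 has expected regret at most
\[
176\beta^2\eps\min\{T,G/\eps^2\}\le176\beta^2\sqrt{GT}.
\]
If the algorithm stops in Step 1, then $\eps\le\zeta/\eta+\sqrt{G/T}$. By \eqref{eq:calibrated}, each remaining episode has regret $\Delta(\pi_c)\le8\beta\eps$. The regret outside Cover is therefore at most
\begin{equation}\label{eq:total}
(176\beta^3+8\beta)\sqrt{GT}+8\beta\zeta T/\eta+1=\widetilde O\!\left(\sqrt{H^5\bar DT}+H^2\zeta T\right).
\end{equation}
Under \eqref{eq:uniform}, Cover plays no episodes and we can take $\bar D=8r(S+K)$.\hfill$\square$

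\subsection{Proofs of the Lemmas}

\paragraph{Proof of Lemma~\ref{lem:resolution}.}
Choosing an optimal action in \eqref{eq:Z} gives $Z_h\ge3\delta_h$ by backward induction. By (C3) and \eqref{eq:calibrated}, every policy $\pi'$ satisfies
\[
3\delta(\pi')+3\eta c(\pi')\le(39H+6)\eta\bigl(\eps+\Delta(\pi')\bigr)\le\theta\bigl(\eps+\Delta(\pi')\bigr).
\]
Let $\pi'$ follow $\pi$ before step $h$ and the maximizers in \eqref{eq:Z} from then on. Unrolling \eqref{eq:Z},
\[
\E_\pi Z_h(s_h)\le\theta\bigl(\eps+\Delta(\pi')\bigr)-\theta\sum_{j\ge h}\E_{\pi'}\Delta_j
=\theta\Bigl(\eps+\sum_{j<h}\E_\pi\Delta_j\Bigr)\le\theta\bigl(\eps+\Delta(\pi)\bigr).
\]

Since $Z_h>\lambda_0$, the number $\lambda=\ell_h(s)/2$ is a level, and the condition defining $\ell_h(s)$ fails at it. Thus either $\ell_h(s)<2Z_h(s)$, or $s$ belongs to $X_h(g_h(s),\lambda)$ and this set is not heavy. Let $f(s)=\ell_h(s)$ in the second case and $f(s)=0$ otherwise. Then
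\[
\sum_s\omega_h(s)f(s)\le\sum_{\lambda\in\Lambda}\sum_{b=1}^r2\lambda\cdot\frac{\lambda_0}{r\lambda}\le2\beta\lambda_0.
\]
By (C4), $\|\ell_h\|_h\le2\|Z_h\|_h+\|f\|_h\le(90H+4\beta+6)\eta\le12H\beta\eta$.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:event}.}
An entry with accuracy $\lambda$ needs at most $3\beta/\lambda^2$ samples. In Step 2, a state has at most $2\beta k_h(s)\lambda/\lambda_0$ entries at level $\lambda$. It therefore needs at most
\[
\sum_{\lambda\in\Lambda,\ \lambda\ge\delta_h(s)}\frac{6\beta^2k_h(s)}{\lambda_0\lambda}\le\frac{12\beta^2k_h(s)}{\lambda_0\delta_h(s)}
\]
visits. In Test, it needs at most $3\beta/\delta_h(s)^2$ visits. Within a call, the states $s_h$ are independent with law $d_h^{\rho_h}$. By (C2) and $k_h(s)\ge r$, the expected number of visits to a state with a nonempty list is at least twice the required number and at least $8\beta$. By Chernoff's bound, (i) fails for a given state and call with probability at most $e^{-\beta}$.

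The functions $V_{h+1}^\pm$ are fixed before the calls at step $h$. We may draw the $m$ independent outcomes of each entry at the start of its call. Since $y_h+V_{h+1}^\pm(s_{h+1})\in[0,2]$, Hoeffding's inequality shows that (ii) fails for that entry with probability at most $4e^{-m\sigma^2/2}\le4e^{-\beta}$.

A heavy set $X=X_h(b,\lambda)$ is fixed before the draws. Its states satisfy $\delta_h(s)\le Z_h(s)\le\lambda$, so together they make at least
\[
\frac{\beta K\lambda}{\lambda_0}\sum_{s\in X}\min\{1,r\omega_h(s)\}\ge\frac{\beta K\lambda}{\lambda_0}\min\Bigl\{1,r\sum_{s\in X}\omega_h(s)\Bigr\}\ge\beta K
\]
draws at level $\lambda$. They miss a given action with probability at most $e^{-\beta}$.

For each $h$, there are at most $S(1+3r\beta)\le N_h$ pairs of a state and a call, at most $2\beta D_h/\lambda_0+3r\beta S\le N_h$ entries, and at most $r\beta K\le KN_h$ triples $(b,\lambda,a)$. A union bound and $\sum_hN_h\le T$ finish the proof.\hfill$\square$

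\paragraph{Proof of Lemma~\ref{lem:intervals}.}
We use backward induction; the claims about $V_{H+1}^\pm$ are trivial. Clipping to $[0,1]$ preserves the claims, so consider the unclipped endpoints. By (ii), \eqref{eq:backup} and $\sigma\ge\lambda_0$,
\[
q^-\le(R_h+P_hV_{h+1}^-)(s,a)-\sigma\le Q_h(s,a)\le(R_h+P_hV_{h+1}^+)(s,a)\le q^+.
\]
The same facts and the induction hypothesis give
\[
|q^\pm-Q_h(s,a)|\le3\sigma+P_hZ_{h+1}(s,a)+\theta P_h\Gamma_{h+1}(s,a).
\]
By \eqref{eq:Z}, the first two terms sum to at most $Z_h(s)+3(\lambda-\delta_h(s))+\theta\Delta_h(s,a)$. By \eqref{eq:backup}, $P_h\Gamma_{h+1}\le Q_h^\star-Q_h$. This proves the bound for entries. When $\delta_h(s)=1$, it holds for the interval $[0,1]$ because $Z_h(s)\ge3$.

Maximizing over $W_h$ gives $V_h^-\le V_h\le V_h^+$ and
\[
V_h^+(s)\le\max_{a\in W_h}\bigl[(1-\theta)Q_h(s,a)+\theta V_h^\star(s)\bigr]+Z_h(s)=V_h(s)+\theta\Gamma_h(s)+Z_h(s).
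\]
The lower endpoint of an action attaining $V_h(s)$ gives $V_h^-(s)\ge V_h(s)-\theta\Gamma_h(s)-Z_h(s)$.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:candidates}.}
Suppose Step 3 selects a record of $(s,a)$ with lower endpoint $q^-$. After the test, every $s'$ in the block of $s$ satisfies $V_h^+(s')\ge Q_h(s',a)=Q_h(s,a)\ge q^-$. Since $q^-$ was largest among the promising records, none remains in this block. As $V_h^+$ only increases, $r$ selections suffice.

Fix $s,a$ with $\lambda=\ell_h(s)<1$. By (iii), there is a level-$\lambda$ record of $(s_a,a)$ for some $s_a\in X_h(g_h(s),\lambda)$. We call it the \emph{witness} of $(s,a)$. Both $s$ and $s_a$ have $Z_h\le\lambda$. For $s'\in\{s,s_a\}$, Lemma~\ref{lem:intervals} and \eqref{eq:spread} give
\begin{equation}\label{eq:witness}
\begin{aligned}
|V_h^\pm(s')-V_h(s)|&\le\lambda+\lambda_0+\theta\Gamma_h(s),\\
|q^\pm-Q_h(s,j)|&\le4\lambda-2\lambda_0+\theta\Gamma_h(s)+\theta F_h(s,j).
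\end{aligned}
\end{equation}
The second line applies to the witness, with $j=a$, and to the test of any action $j$ at $s'$. It uses $\delta_h\ge\lambda_0$ and $V_h^\star-Q_h\le\Gamma_h+F_h$.

Suppose $Q_h(s,a)>V_h(s)$, so that $F_h(s,a)=0$. The witness is not promising, which means $q^-\le V_h^+(s_a)$. Hence \eqref{eq:witness} gives $Q_h(s,a)\le V_h(s)+\chi_h(s)$. This inequality is trivial if $Q_h(s,a)\le V_h(s)$ or $\ell_h(s)=1$.

Apply it to an optimal action $a^\star$ at $s$. With \eqref{eq:backup} and $\zeta\le\ell_h$, we get
\[
(1-2\theta)\Gamma_h(s)\le6\ell_h(s)+P_h\Gamma_{h+1}(s,a^\star).
\]
Switching to optimal actions from step $h$ on does not increase $\Delta(\pi)$. Therefore $(1-2\theta)\|\Gamma_h\|_h\le6\|\ell_h\|_h+\|\Gamma_{h+1}\|_{h+1}$. Since $(1-2\theta)^{-H}\le2$, Lemma~\ref{lem:resolution} gives $\|\Gamma_h\|_h\le144H^2\beta\eta\le1$. Finally,
\[
\sum_h\|\chi_h\|_h\le H(60H\beta\eta+90H\eta)\le67H^2\beta\eta\le\frac1{64\beta}.\tag*{$\square$}
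\]

\paragraph{Proof of Lemma~\ref{lem:anchors}.}
Fix $h$ and $\tau$, and form a multigraph on the $r$ blocks. Whenever a conflict between records of $(s,a)$ and $(s',a)$ causes an addition, insert the edge $\{g_h(s),g_h(s')\}$. Associate with this edge the function $\phi=\min\{F_h(\cdot,a),\beta\tau\}$, which is well defined on blocks.

By Lemma~\ref{lem:intervals}, every gap interval contains the corresponding value of $F_h$. So $\phi$ changes by at least $(\beta-2)\tau$ across its own edge. It changes by at most $2\tau$ across every later edge, because $a$ is then an anchor and the two states in conflict have $\dist_\tau\le2\tau$.

Consider a cycle with $n$ edges, where loops and parallel edges count as cycles. Following the function of its earliest edge around the cycle gives $(\beta-2)\tau\le2\tau(n-1)$. Thus $n\ge\beta/2>2j$, where $j=\lceil\log_2r\rceil$. In particular, there are no edges if $r=1$. If $r\ge2$ and some subgraph had minimum degree at least three, a ball of radius $j$ in it would have at least $3\cdot2^j-2>r$ vertices. Hence every subgraph has a vertex of degree at most two. Deleting such vertices one at a time shows that there are at most $2(r-1)$ edges. The limit of $2r$ additions is never reached, so the loop ends with no conflict.\hfill$\square$

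\paragraph{Proof of Lemma~\ref{lem:calibration}.}
Fix $h,s,a$ and a threshold $\tau\ge4\chi_h(s)$. Then $\ell_h(s)<1$, so $(s,a)$ has a witness at some state $s_a$. By \eqref{eq:witness}, the gap intervals of the witness and of all tests at $s$ and $s_a$ have endpoints within $\tau/4+\theta F$ of the relevant value $F=F_h(s,j)$. If $F\le2\beta\tau$, this error is at most $\tau/2$. If $F\ge2\beta\tau$, both endpoints exceed $\beta\tau$.

It follows that, for every anchor $j$, the sets $I_\tau(s,j)$ and $I_\tau(s_a,j)$ contain $\min\{F_h(s,j),\beta\tau\}$ and lie within $\tau/2$ of it. Therefore
\[
\dist_\tau(s,s_a)\le\tau,\qquad\text{and}\qquad\dist_\tau(s,s')\le\tau\ \Longrightarrow\ \dist_\tau(s_a,s')\le2\tau.
\]
If $F_h(s,a)\ge2\beta\tau$, the witness is high, so $(s,a)$ is flagged at $\tau$. If $F_h(s,a)\le\tau$, the witness is low. A record that flags $(s,a)$ would then conflict with it, so by Lemma~\ref{lem:anchors} the pair is not flagged at $\tau$.

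The second conclusion gives $\tilde c_h\le\max\{F_h,4\chi_h\}$. The first gives $F_h\le4\beta\tilde c_h+16\beta\chi_h$. Indeed, if $F_h(s,a)>16\beta\chi_h(s)$, the power of two $\tau$ with $2\beta\tau\le F_h(s,a)<4\beta\tau$ is a level above $4\chi_h(s)$, and the pair is flagged there. Some action has $F_h(s,a)=0$, so $\min_a\tilde c_h(s,a)\le4\chi_h(s)$. Hence, at every pair,
\begin{equation}\label{eq:pointwise}
c_h'\le F_h+4\chi_h,\qquad F_h\le4\beta c_h'+32\beta\chi_h.
\end{equation}

Let $A_h=V_h-R_h-P_hV_{h+1}$. By \eqref{eq:backup} and Lemma~\ref{lem:candidates}, $A_h\le F_h\le A_h+2\chi_h$. Telescoping gives $A(\pi)=\Delta(\pi)-\E\Gamma_1(s_1)$. For an optimal policy $\pi^\star$, this and $F_h\ge0$ imply $\E\Gamma_1(s_1)\le2\chi(\pi^\star)\le\eps/2$. Now \eqref{eq:pointwise} and Lemma~\ref{lem:candidates} yield, for every $\pi$,
\begin{align*}
c'(\pi)&\le\Delta(\pi)+6\chi(\pi)\le2\bigl(\eps/2+\Delta(\pi)\bigr),\\
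\Delta(\pi)&\le\eps/2+F(\pi)\le\eps/2+4\beta c'(\pi)+\tfrac12\bigl(\eps+\Delta(\pi)\bigr).
\end{align*}
The last line gives $\Delta(\pi)\le2\eps+8\beta c'(\pi)\le8\beta(\eps/2+c'(\pi))$.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:phase}.}
Fix $h$. The calls use at most $N_h+3r\beta\lceil N_h/r\rceil\le7\beta N_h$ episodes. By (C1), the steps before $h$ have expected cost at most $2\eps$ per episode, and the actions of $\pi_c$ cost nothing. Since $\sigma^2\ge4\lambda\eta c_h(s,a)$, the samples of one entry cost at most
\[
m\,c_h(s,a)\le\frac{\beta}{2\eta\lambda}+1\le\frac\beta{\eta\lambda}.
\]
All entries together therefore cost at most
\[
\sum_s\sum_{\lambda\in\Lambda}\frac{2\beta k_h(s)\lambda}{\lambda_0}\cdot\frac\beta{\eta\lambda}+3r\beta\cdot\frac{S\beta}{\eta\lambda_0}
\le\frac{5\beta^3\eps D_h}{\lambda_0^2}\le\eps N_h.
\]
Apply \eqref{eq:calibrated} to the policy of each episode. The expected regret is at most $8\beta(3\eps\cdot7\beta N_h+\eps N_h)\le176\beta^2\eps N_h$.\hfill$\square$

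\section{General Transitions}

\subsection{Estimation of the Transitions}

Call the counts \emph{accurate} at a given time if every triple satisfies
\begin{equation}\label{eq:counts}
|n'-np|\le\frac{np}{8H}+5H\beta,\qquad\text{where }n=n_h(s,a),\ n'=n_h(s,a,s'),\ p=P_h(s'\mid s,a).
\end{equation}
For the first $n$ transitions from a pair, Bernstein's inequality gives $|n'-np|\le\sqrt{2np\beta}+\beta$ with probability at least $1-2e^{-\beta}$, and this implies \eqref{eq:counts}. A union bound shows that the counts are always accurate with probability at least $1-2HS^2KTe^{-\beta}\ge1-1/T$.

\begin{lemma}\label{lem:model}
Suppose the counts are accurate. For every Markov policy $\pi$, every $h$, and every $f:[S]\to[0,1]$,
\begin{gather*}
\underline d_h^\pi\le\min\{d_h^\pi,d_h^{\tilde\pi}\},\qquad \underline c(\pi)\le c(\pi),\qquad c(\tilde\pi)\le2\underline c(\pi),\\
\underline u(\pi)\le\E_{\tilde\pi}\sum_{j=0}^{H-1}u_j(s_j,a_j),\qquad \E_\pi f(s_h)\le2\uE_\pi f(s_h)+2\underline u(\pi).
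\end{gather*}
\end{lemma}

\begin{proof}
For a known triple, $5H\beta\le n'/(8H)$. So \eqref{eq:counts} puts $n'$ and $np$ within a factor $\frac{8H+1}{8H-1}\le1+\frac1{3H}$ of each other, and $\underline P_h\le P_h\le(1+\frac1{3H})^2\underline P_h$ there. A path of at most $H$ known transitions has the same probability under $\pi$ and $\tilde\pi$. This probability is between one and $e^{2/3}<2$ times its probability in the model. The guarded policy incurs no cost after leaving these paths. This proves the first four claims.

For an unknown triple, \eqref{eq:counts} gives $np\le2n_\star$. The transition from $(s,a)$ at step $j$ is thus unknown with probability at most $u_j(s,a)$. Summing over the step of the first unknown transition bounds the probability that one occurs under $\pi$ by $2\underline u(\pi)$. The last claim follows.
\end{proof}

\begin{lemma}\label{lem:cover}
Suppose $c$ is $\eps$-calibrated and the counts are accurate when the first loop of Algorithm~\ref{alg:cover} ends. Then $D_h\le D$ for every $h$. If $\sum_hN_h\le T$, the output is valid.
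\end{lemma}

\begin{proof}
By Lemma~\ref{lem:model}, $\sum_s\omega_h(s)\le C$, so $D_h\le D$. Every policy has the same state-action occupancies as some randomized Markov policy, so it suffices to consider Markov policies in $\|\cdot\|_h$. When the loop ends, \eqref{eq:calibrated} gives $\underline u(\pi)\le\lambda_0+\eta c(\pi)\le3\eta(\eps+\Delta(\pi))$. Hence, for $f:[S]\to[0,1]$,
\begin{equation}\label{eq:transfer}
\E_\pi f(s_h)\le2\uE_\pi f(s_h)+6\eta\bigl(\eps+\Delta(\pi)\bigr).
\end{equation}
Since $\underline d_h^\pi\le\omega_h$, this proves (C4).

Fix $h$ and write $N=N_h$. At each state, $\kappa\ge1$ and $x_{i+1}\le x_i+1$, so $w_i=\kappa/\max\{\kappa,x_i\}\le3\kappa/(\kappa+x_{i+1})$. Therefore
\begin{equation}\label{eq:potential}
\sum_{i=1}^N\uE_{\pi_i}w_i(s_h)\le\sum_s3\kappa(s)\sum_{i=1}^N\frac{x_{i+1}(s)-x_i(s)}{\kappa(s)+x_{i+1}(s)}
\le\frac{72\beta^2D_h}{\lambda_0}\log(1+N)\le\lambda_0N.
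\end{equation}
Each objective is nonnegative at $\pi_c$, so $\eta\underline c(\pi_i)\le\uE_{\pi_i}w_i(s_h)$. With \eqref{eq:potential} and Lemma~\ref{lem:model}, this gives $c(\rho_h)\le2\lambda_0/\eta=2\eps$, which is (C1). If $\delta_h(s)<1$, then $Nd_h^{\rho_h}(s)\ge x_{N+1}(s)\ge\kappa(s)/\delta_h(s)$, which is (C2).

Finally, $w_{N+1}\le w_i$ for every $i$. Averaging the optimality conditions of the $\pi_i$ and using \eqref{eq:potential},
\[
\uE_\pi w_{N+1}(s_h)\le\lambda_0+\eta\underline c(\pi)\le3\eta\bigl(\eps+\Delta(\pi)\bigr).
\]
By \eqref{eq:transfer}, $\|w_{N+1}\|_h\le12\eta$. Since $\delta_h\le\lambda_0+w_{N+1}$, (C3) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:upper}

\begin{proof}
Consider the first time at which the counts are inaccurate or a phase starts with an uncalibrated table. By Lemmas~\ref{lem:event}, \ref{lem:calibration} and~\ref{lem:cover}, this happens with probability at most $2/T$, so later episodes contribute at most two. Whether an episode precedes this time is determined by its past. Before this time, Lemma~\ref{lem:cover} allows the argument of Appendix~\ref{app:sum} with $\bar D=D$. Thus \eqref{eq:total} bounds the regret outside Cover.

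An earlier episode inside Cover plays $\tilde\pi$ for a policy with $\underline u(\pi)>\eta(\eps+\underline c(\pi))$. By \eqref{eq:calibrated} and Lemma~\ref{lem:model},
\[
\Delta(\tilde\pi)\le8\beta\bigl(\eps+2\underline c(\pi)\bigr)\le\frac{16\beta}\eta\,\underline u(\pi)\le\frac{16\beta}\eta\,\E_{\tilde\pi}\sum_{h=0}^{H-1}u_h(s_h,a_h).
\]
There are $1+(H-1)SK$ pairs at steps $0,\ldots,H-1$. Each visit increases the count of the visited pair. Over the whole run, the values of $u$ collected at one pair therefore sum to at most $1+\sum_{n=1}^T2Sn_\star/n\le2Sn_\star\beta$. The expected regret inside Cover is at most
\[
\frac{32\beta^2n_\star S}{\eta}\bigl(1+(H-1)SK\bigr)=\widetilde O\!\left(H^4S\bigl(1+(H-1)SK\bigr)\right).
\]
There are at most $\beta$ phases. Each solves $O(T+HS)$ dynamic programs and makes polynomially many comparisons of intervals, which gives the running time.
\end{proof}

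\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We first apply the argument of \citet{auer2002} to $n$ independent bandits with $M\ge2$ options each, where $nM\le T$. Each episode presents one bandit uniformly at random. In each bandit, a uniformly random \emph{special} option has Bernoulli rewards with mean $\frac12+\gamma$, where $\gamma=\frac18\sqrt{nM/T}$. All other options have mean $\frac12$.

Fix bandit $i$. Condition on the arrival sequence, in which $i$ occurs $T_i$ times, and on the other special options. Let $Y_j$ count the plays of option $j$ in bandit $i$. Let $\E_j$ refer to the instance where $j$ is special, and $\E_0$ to the one where no option of $i$ is. The relative entropy from the latter to the former is at most $4\gamma^2\E_0Y_j$. Pinsker's and Jensen's inequalities give
\[
\frac1M\sum_j\E_jY_j\le\frac1M\sum_j\Bigl(\E_0Y_j+\gamma T_i\sqrt{2\E_0Y_j}\Bigr)\le\frac{T_i}2+\gamma T_i\sqrt{\frac{2T_i}M}.
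\]
Also $\E T_i^{3/2}\le(\E T_i\cdot\E T_i^2)^{1/2}\le\sqrt2\,(T/n)^{3/2}$. The average regret is thus at least
\begin{equation}\label{eq:bandits}
\gamma T\Bigl(\frac12-2\gamma\sqrt{\frac T{nM}}\Bigr)=\frac{\sqrt{nMT}}{32}.
\end{equation}

We realize this problem in two ways. In both, once the reward is drawn, the remaining transitions are uniform and the remaining rewards are zero. These steps need one block and have coverability one.

\emph{First family.} Take $n=S$ and $M=r$. The initial state is uniform, actions $1,\ldots,r$ are the options, and the other actions duplicate action $1$. Grouping states by their special option gives at most $r$ blocks. This MDP satisfies \eqref{eq:uniform}, has coverability one, and has $nM=rS$.

\emph{Second family.} Take $n=r-1$ and $m=\min\{C,\lfloor S/n\rfloor\}$. The initial state is the root of one of $n$ disjoint trees, chosen uniformly. Each tree has $m$ leaves, all at depth $\lceil\log_Km\rceil\le H-1$, and at most $K$ children per node. Actions lead deterministically to children, and every child can be chosen. The options are the $M=mK$ pairs of a leaf and an action, and only these give rewards. Each step uses at most $nm\le S$ states; unused states copy a used one.

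At each step, let the $n$ nodes on the paths to the special leaves lie in separate blocks, and let all other nodes form one block. Nodes off these paths lead only to such nodes, and all their options have mean $\frac12$. The MDP is therefore $(r,0)$-lumpable. Each node is reached with probability at most $1/n$, so the coverability is at most $m\le C$. Moreover, $nM\ge K\min\{S,rC\}/2$.

If $C=1$, the trees are single nodes. Replacing each by $\lfloor S/n\rfloor$ or $\lceil S/n\rceil$ equally likely copies, with $S$ in total, gives \eqref{eq:uniform} and does not change the bandit problem.

Both families have $nM\le D\le T$, and one of them has $nM\ge D/3$. For that family, \eqref{eq:bandits} is at least $\sqrt{DT}/56$.
\end{proof}

\end{document}
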